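# Identifying when ℓ₁ matrix factorization has spurious local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank models are often fit by minimizing the entrywise $\ell_1$ error of a factorization. Even when an exact fit exists, the local minima of this objective have been characterized only for a rank-one target and factors with one column. We determine, for every size $m\times n$, target rank $r$ and inner dimension $k\ge r$, whether all local minima are global for almost every target. This holds exactly when $r=1$ or $k\ge\min\{m,n\}-1$. In all other cases an open set of targets has spurious local minima, and these occur even for incoherent, well-conditioned targets of rank two. For symmetric factorization of an $n\times n$ positive semidefinite target, rank one is again benign at every inner dimension, rank two is not, and the sharp threshold over all ranks is $k=n-2$ when $n\ge6$.

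## 1 Introduction

Matrix factorization is a standard tool for dimensionality reduction and representation learning. A matrix $M\in\mathbb R^{m\times n}$ is approximated by a product $XY^\top$ of factors with $k$ columns. When some entries may be grossly wrong, the squared error is commonly replaced by the entrywise $\ell_1$ error (Ke and Kanade, 2005). This gives a nonconvex formulation of robust principal component analysis, which is optimized by local search.

The most basic question about this formulation is whether local search can get stuck when an exact fit exists, that is, when $r=\operatorname{rank}M\le k$. For the squared error, every local minimum is global (Baldi and Hornik, 1989). For the $\ell_1$ error, the answer is known when $r=k=1$. Josz and Lai (2022) proved that a nonzero target then has no spurious local minimum exactly when it has no zero entry. For the symmetric objective $\|xx^\top-uu^\top\|_1$, Guan and So (2024) and Josz and Lai (2024) proved that there is never a spurious local minimum. To our knowledge, the question has remained open for higher rank, and for rank one with $k>1$.

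In this work, we prove the following.

> The $\ell_1$ factorization objective has no spurious local minima for almost every target of rank $r\le k$ if and only if $r=1$ or $k\ge\min\{m,n\}-1$.

The rank-one theorem therefore extends to every inner dimension, and it fails at rank two. Over-parameterization does not repair the failure until the factors are almost as large as the data. We prove corresponding results for the symmetric objective.

We first state the results (Section 2). We then prove the cases where local minima are global (Section 3) and construct spurious local minima (Section 4). We end with related work (Section 5) and a discussion of limitations (Section 6).

## 2 Factorization with the ℓ₁ loss

In this section, we define the two objectives, state the main theorems and record the first-order optimality condition.

### 2.1 Objectives and main results

Let $\|A\|_1=\sum_{ij}|A_{ij}|$ and $F(Z)=\|Z-M\|_1$. The *rectangular* and *symmetric* objectives are
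$$f(X,Y)=F(XY^\top),\quad X\in\mathbb R^{m\times k},\ Y\in\mathbb R^{n\times k},\qquad\quad h(X)=F(XX^\top),\quad X\in\mathbb R^{n\times k}.$$
In the symmetric setting, $M$ is positive semidefinite. We always assume $1\le r=\operatorname{rank}M\le k$, so the minimum value is zero. A local minimum is *spurious* if its value is positive.

Let $\mathcal M_r$ be the manifold of $m\times n$ matrices of rank $r$. In the symmetric setting, it denotes the manifold of $n\times n$ positive semidefinite matrices of rank $r$. The terms "open" and "almost every" refer to this manifold.

**Theorem 1 (Rectangular factorization).**

1. If $r=1$ or $k\ge\min\{m,n\}-1$, then $f$ has no spurious local minimum for almost every $M\in\mathcal M_r$.
2. If $2\le r\le k\le\min\{m,n\}-2$, then $f$ has a spurious local minimum for every $M$ in a nonempty open subset of $\mathcal M_r$.

**Theorem 2 (Symmetric factorization).**

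1. If $r=1$, then $h$ has no spurious local minimum, for every $M$ and $k$. If $k\ge n-2$, then $h$ has none for almost every $M\in\mathcal M_r$.
2. Suppose that $n\ge6$ and $2\le r=k\le n-3$, or that $4\le r\le k\le n-4$. Then $h$ has a spurious local minimum for every $M$ in a nonempty open subset of $\mathcal M_r$.

### 2.2 Certificates

For a matrix $Z$, write $N=Z-M$ for the residual and $\Omega$ for its support. Let $T_Z$ be the tangent space of $\mathcal M_{\operatorname{rank}Z}$ at $Z$. It consists of the matrices $AZ+ZA'$ in the rectangular setting and $AZ+ZA^\top$ in the symmetric setting. Equivalently, a matrix $H$, symmetric in the second setting, lies in $T_Z$ if and only if
$$a^\top Hb=0\qquad\text{for all }a\in\ker Z^\top,\ b\in\ker Z .$$

The subgradients of $F$ at $Z$ are the matrices $S$ with all $|S_{ij}|\le1$ and with $S_{ij}=\operatorname{sign}N_{ij}$ on $\Omega$. A *certificate* for $Z$ is a subgradient with $S^\top Z=0$ and $SZ^\top=0$. It is *strict* if $|S_{ij}|<1$ outside $\Omega$. Every certificate is orthogonal to $T_Z$ and satisfies
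$$F(Z)=\langle S,N\rangle=-\langle S,M\rangle. \tag{1}$$

**Lemma 3.** At a local minimum $(X,Y)$ of $f$, there is a certificate for $XY^\top$ with $SY=0$ and $S^\top X=0$. At a local minimum $X$ of $h$, there is a symmetric certificate for $XX^\top$ with $SX=0$.

*Proof.* The directional derivative of $f$ is the support function of the compact convex set $\{(SY,S^\top X):S\in\partial F(XY^\top)\}$. It is nonnegative at a local minimum, so the set contains zero. For $h$, the same argument gives $(S+S^\top)X=0$, and $(S+S^\top)/2$ is again a subgradient. ∎

We use two further facts repeatedly. A point sufficiently close to a local minimum, with the same value, is itself a local minimum. Changing the signs of rows or columns of $M$, together with the matching rows of the factors, gives an equivalent problem. In the symmetric setting, rows and columns change sign together.

## 3 Local minima are global minima for rank one and near full width

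In this section, we prove part 1 of both theorems. We treat rank-one targets first, then rank-deficient factors, and finally factors of full rank.

### 3.1 Rank-one targets

For rank one, we can average the residual without changing the target or increasing the loss. This moves a spurious local minimum to a point where the objective is smooth.

**Proposition 4 (Rank one, any inner dimension).** Let $r=1$ and $k\ge1$. If $M$ has no zero entry, then $f$ has no spurious local minimum. The objective $h$ has none even if $M$ has zero entries.

*Proof.* After changing signs and scaling, $M=uv^\top$ with $u,v>0$ and $\mathbf 1^\top u=\mathbf 1^\top v=1$. For $0<t<1$, let
$$A_t=(1-t)I+tu\mathbf 1^\top,\qquad B_t=(1-t)I+tv\mathbf 1^\top .$$
These matrices have positive entries and unit column sums, and $A_tMB_t^\top=M$.

Let $(X,Y)$ be a spurious local minimum with residual $N$. The point $(A_tX,B_tY)$ has residual $A_tNB_t^\top$, and the triangle inequality gives $\|A_tNB_t^\top\|_1\le\|N\|_1$. For small $t$, equality must hold, and the new point is a local minimum.

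Equality forces all nonzero entries of $N$ to have the same sign. Every entry of $A_tNB_t^\top$ then has that sign strictly. Near the new point, $f$ therefore equals $\pm(\langle X^\top\mathbf 1,Y^\top\mathbf 1\rangle-1)$. This function has no local minimum, a contradiction.

For $h$, write $M=uu^\top$. At a local minimum, the rows of $X$ with $u_i=0$ vanish, since otherwise shrinking them would decrease $h$. Delete these rows and repeat the argument with $B_t=A_t$. We reach a local minimum with positive value near which $h=\pm(\|X^\top\mathbf 1\|_2^2-1)$. Neither function has such a local minimum. ∎

### 3.2 Previous work and the rank-deficient setting

Two arguments are commonly used for a convex loss of a product. First, if $X$ has rank $m$, then $Y\mapsto XY^\top$ is onto, and convexity makes every local minimum global. This does not require differentiability (Le and White, 2017). Second, for differentiable losses, rank-deficient local minima are global (Burer and Monteiro, 2005; Haeffele and Vidal, 2015).

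Le and White (2017) also state the second conclusion for nonsmooth losses, but there it needs an additional hypothesis. The example in the next proof, with $m=n=k=2$, is a spurious local minimum at which both factors are rank-deficient. The proposition also shows why Theorem 1 must exclude some targets.

**Proposition 5 (Worst-case targets).** The objective $f$ has no spurious local minimum for *every* target of rank at most $k$ if and only if $k\ge m+n-1$.

*Proof.* Let $k\ge m+n-1$, and let $(X,Y)$ be a local minimum. It is global if $\operatorname{rank}X=m$ or $\operatorname{rank}Y=n$. Otherwise there is $w\ne0$ with $Xw=0$ and $Yw=0$. Adding $xw^\top$ to $X$, for a small $x\notin\operatorname{range}X$, preserves the product and raises the rank of $X$. Repeating this gives a local minimum with the same value and $\operatorname{rank}X=m$.

Conversely, let $k=k_1+k_2$ with $0\le k_1<m$ and $0\le k_2<n$. Take
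$$M=e_1e_1^\top,\qquad X=[e_2,\dots,e_{k_1+1},\,0],\qquad Y=[0,\,e_2,\dots,e_{k_2+1}],$$
where the zero blocks have $k_2$ and $k_1$ columns respectively. Then $f(X,Y)=1$.

At any nearby point, there is a vector $a$ with $a_1=\|a\|_\infty=1$ orthogonal to the first $k_1$ columns of the left factor. There is a similar vector $b$ orthogonal to the last $k_2$ columns of the right factor. The product $Z$ satisfies $a^\top Zb=0$, so $|Z_{11}|\le\sum_{(i,j)\ne(1,1)}|Z_{ij}|$. Hence $F(Z)\ge|Z_{11}-1|+|Z_{11}|\ge1$. ∎

We now give a condition under which the rank-deficient argument can be recovered. It says that entries fit exactly can be kept exact, to first order, as the target moves.

**Definition 6 (Regular target).** A target $M\in\mathcal M_r$ is *regular* if, for every $Z$ and every $A\in T_M$, there is $H\in T_Z$ such that $H_{ij}=A_{ij}$ whenever $Z_{ij}=M_{ij}$. In the symmetric setting, $Z$ ranges over positive semidefinite matrices.

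**Lemma 7.** In both settings, almost every $M\in\mathcal M_r$ is regular.

*Proof.* For a rank $\rho$ and a set $E$ of entries, the set
$$\{(M,Z)\in\mathcal M_r\times\mathcal M_\rho:\ Z_{ij}=M_{ij}\text{ for }(i,j)\in E\}$$
is semialgebraic. Every semialgebraic set is a finite union of $C^\infty$ submanifolds (Bochnak et al., 1998, Proposition 2.9.10). There are finitely many choices of $(\rho,E)$. By Sard's theorem, almost every $M$ is a regular value of the projection to $\mathcal M_r$ from each of the resulting submanifolds.

Fix such an $M$ and any $Z$. Let $\rho=\operatorname{rank}Z$, and let $E$ be the set of entries where $Z$ and $M$ agree. Then $(M,Z)$ lies on one of the submanifolds, and the projection has surjective differential there. Each $A\in T_M$ thus lifts to a tangent vector $(A,H)$. This vector has $H\in T_Z$ and $H=A$ on $E$. ∎

**Proposition 8 (Rank-deficient local minima).** Let $M$ be regular. Every local minimum of $f$ or $h$ with $\operatorname{rank}X<k$ is global.

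*Proof.* Choose a unit vector $w$ with $Xw=0$, and let $Z$ be the product of the factors.

Consider $f$ first. For all small $y\in\mathbb R^n$, the point $(X,Y+yw^\top)$ is a local minimum with product $Z$. Let $S_y$ be a certificate at this point from Lemma 3. The difference $S_y-S_0$ vanishes on $\Omega$ and is orthogonal to $T_Z$. By regularity it is orthogonal to $T_M$, so $M^\top S_y=M^\top S_0$. Since $S_0Y=0$, we get
$$0=M^\top S_y(Y+yw^\top)=M^\top S_0\,yw^\top .$$
This holds for all small $y$. Hence $M^\top S_0=0$, and (1) gives $F(Z)=0$.

Now consider $h$, and suppose $F(Z)>0$. Let $S$ be a certificate. Write $M$ as a sum of matrices $uu^\top$ with $u\in\operatorname{range}M$. By (1), one of them has $u^\top Su<0$. Since $uu^\top\in T_M$, regularity gives $H=AZ+ZA^\top$ such that $uu^\top-H$ is supported on $\Omega$. For $t>0$, set
$$X_t=(I-tA)X+\sqrt t\,uw^\top .$$
Then $X_tX_t^\top=Z+t(uu^\top-H)+O(t^2)$. Therefore $h(X_t)=h(X)+t\,u^\top Su+O(t^2)$, which contradicts local minimality. ∎

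### 3.3 The full-rank setting

*Proof of Theorem 1, part 1.* Proposition 4 covers $r=1$. For the other case, transpose if necessary so that $m\le n$ and $k\ge m-1$. Let $M$ be regular, and suppose $(X,Y)$ is a spurious local minimum. Proposition 8 gives $\operatorname{rank}X=k$. Since $X$ cannot have rank $m$, we have $k=m-1$. We show that $\operatorname{range}M$ contains a coordinate vector. As $r<m$, this happens only on a null subset of $\mathcal M_r$.

Let $a$ span $\ker X^\top$, with $\|a\|_\infty=1$, and change row signs so that $a\ge0$. The certificate of Lemma 3 has the form $S=as^\top$, with $\|s\|_\infty\le1$ and $Y^\top s=0$. If $N_{ij}\ne0$, then $a_i=1$ and $\operatorname{sign}N_{ij}=s_j$. The vector $g$ of $\ell_1$ norms of the rows of $N$ therefore satisfies
$$g=Ns=-Ms\in\operatorname{range}M. \tag{2}$$

Take $i,l$ in the support of $g$. Then $e_l-e_i\in a^\perp=\operatorname{range}X$. By changing only $Y$, we can thus move a small fraction $t$ of row $i$ of the residual to row $l$. The loss is unchanged, because the nonzero entries in each column have a common sign.

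The new point is a local minimum with the same $X$, so (2) applies to it. Its vector of row norms is $g+tg_i(e_l-e_i)$. It follows that $e_l-e_i\in\operatorname{range}M$, and so
$$\|g\|_1e_i=g-\sum_l g_l(e_l-e_i)\in\operatorname{range}M.\qquad∎$$

The symmetric case $k\ge n-2$ needs a longer analysis of the certificate, which we give in Appendix A.

## 4 Spurious local minima below the threshold

In this section, we prove part 2 of both theorems. We work with the product $Z$. Call $Z$ *feasible* if it has rank at most $k$ and, in the symmetric setting, is positive semidefinite. Call it a *trap* if $F(Z)>0$ and it is a strict local minimum of $F$ among feasible matrices.

### 4.1 Sufficient conditions

**Lemma 9 (Traps persist).** If $M$ has a trap, then the factored objective has a spurious local minimum for every feasible target sufficiently close to $M$.

*Proof.* Let $Z$ be the trap. Choose a small closed ball around $Z$ and $0<\eta<F(Z)$ with the following properties: $F\ge F(Z)$ at feasible points of the ball, and $F\ge F(Z)+3\eta$ at feasible points of its boundary. If $\|M'-M\|_1<\eta$, the loss for $M'$ differs from $F$ by less than $\eta$. Its minimum over the feasible points of the ball is therefore positive and attained in the interior. By continuity, every factorization of a minimizer is a local minimum. ∎

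If $M$ has rank $r_0$, each neighborhood of $M$ meets $\mathcal M_r$ for every possible $r\ge r_0$. One trap therefore handles all ranks from $r_0$ to $k$.

The next lemma is a second-order sufficient condition of the usual kind. We write $Z^+$ for the pseudoinverse.

**Lemma 10.** Let $Z\ne M$ be feasible, with rank exactly $k$ and a strict certificate $S$. Suppose that
$$\langle S,HZ^+H\rangle>0\qquad\text{for every nonzero }H\in T_Z\text{ supported on }\Omega. \tag{3}$$
Then $Z$ is a trap.

*Proof.* Suppose there are feasible matrices $Z+H_l$ with $0\ne H_l\to0$ and $F(Z+H_l)\le F(Z)$. Let $P_L$ and $P_R$ be the orthogonal projections onto $\ker Z^\top$ and $\ker Z$. In the singular bases of $Z$, the leading $k\times k$ block of $Z+H_l$ is invertible for large $l$, and its Schur complement vanishes. Hence
$$P_LH_lP_R=P_LH_lZ^+H_lP_R+O(\|H_l\|^3). \tag{4}$$
Strictness of $S$ gives a $\delta>0$ such that
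$$0\ge F(Z+H_l)-F(Z)\ge\langle S,H_l\rangle+\delta\sum_{(i,j)\notin\Omega}|(H_l)_{ij}|. \tag{5}$$
Since $S=P_LSP_R$, equation (4) gives $\langle S,H_l\rangle=\langle S,H_lZ^+H_l\rangle+O(\|H_l\|^3)$.

Let $H$ be a limit point of $H_l/\|H_l\|$. By (4), $H\in T_Z$. Dividing (5) by $\|H_l\|$ shows that $H$ is supported on $\Omega$. Dividing it by $\|H_l\|^2$ shows that $\langle S,HZ^+H\rangle\le0$. This contradicts (3). ∎

The hypotheses of Lemma 10 are preserved by two forms of *padding*. We may append zero rows or columns to $M$ and $Z$. We may also replace $(M,Z,k)$ by $(M\oplus I_s,\,Z\oplus I_s,\,k+s)$. In both cases we extend $S$ by zeros, and condition (3) is unchanged.

To build examples, we choose the residual and the certificate first and then solve for the target.

**Lemma 11 (Prescribing the residual).** Let $N\in\mathbb R^{q\times q}$ be symmetric and invertible. Let $K\in\mathbb R^{q\times c}$ satisfy $B=K^\top NK\prec0$, and put
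$$M=-NKB^{-1}K^\top N,\qquad Z=M+N .$$

1. The matrix $M$ is positive semidefinite of rank $c$, and $\ker Z=\operatorname{range}K$. If $N$ has exactly $c$ negative eigenvalues, then $Z\succeq0$.
2. Suppose $S=KCK^\top$ equals $\operatorname{sign}N$ on $\Omega$ and has $|S_{ij}|<1$ elsewhere. Then $S$ is a strict certificate for $Z$. If $N$ is diagonal, then (3) holds.

*Proof.* The claim about $M$ follows from $B\prec0$. We have $ZK=0$ and $\operatorname{rank}Z\ge q-c$, which determines the kernel. Now decompose
$$\mathbb R^q=\operatorname{range}K\oplus\ker(K^\top N).$$
On the second summand $M$ vanishes, so $Z$ acts as $N$. If $N$ has exactly $c$ negative eigenvalues, it is positive definite on this summand by the law of inertia. Hence $Z\succeq0$.

The matrix $S$ is a certificate because $ZK=0$. Moreover,
$$ZN^{-1}Z=Z-NKB^{-1}K^\top Z=Z=ZZ^+Z .$$
If $H\in T_Z$, then $K^\top HK=0$, so the columns of $HK$ and $H^\top K$ lie in $\operatorname{range}Z$. It follows that $K^\top HZ^+HK=K^\top HN^{-1}HK$. For diagonal $N$ and nonzero diagonal $H\in T_Z$, this gives
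$$\langle S,HZ^+H\rangle=\langle S,HN^{-1}H\rangle=\sum_i\frac{H_{ii}^2}{|N_{ii}|}>0.\qquad∎$$

### 4.2 The rectangular objective

Write $p(\theta)=(\cos\theta,\sin\theta)$, viewed as a row vector. For $q\ge2$, we have $\sum_{j=0}^{q-1}p(j\pi/q)^\top p(j\pi/q)=\frac q2I_2$.

*Proof of Theorem 1, part 2.* Let $q=k+2$. In Lemma 11, take $N=-I_q$ and $C=-I_2$, and let $K$ have rows $p(j\pi/q)$ for $0\le j<q$. This gives
$$M_{ij}=\frac2q\cos\frac{(i-j)\pi}{q},\qquad Z=M-I_q,\qquad S_{ij}=-\cos\frac{(i-j)\pi}{q}. \tag{6}$$
Here $M$ is an orthogonal projection of rank two, and $Z$ has rank $k$. The diagonal entries of $S$ equal $-1$, and the others have modulus less than one. By Lemmas 10 and 11, $Z$ is a trap. Pad with zeros to size $m\times n$ and apply Lemma 9. ∎

This trap is far from optimal. Its loss is $q$, while the zero matrix has loss $\|M\|_1\le q\|M\|_F=\sqrt2\,q$. Padding with zeros produces coherent targets, but coherence is not the cause of the failure. We prove the following in Appendix B.

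**Corollary 12 (Incoherent and random targets).**

1. Let $2\le k\le\min\{m,n\}-2$. There is a rank-two target for which $f$ has a local minimum of value at least $\|M\|_1/\sqrt2$. Its two nonzero singular values have ratio at most $2$, and its row and column leverage scores are at most $8/m$ and $8/n$.
2. Fix $r\ge2$, and let $M=UU^\top$, where $U\in\mathbb R^{n\times r}$ has independent standard Gaussian entries. For $k=n-r$, the objective $f$ has a spurious local minimum with probability tending to one as $n\to\infty$.

**Remark.** The ball in the proof of Lemma 9 is a barrier. From a nonempty open set of initial factors, no continuous path with nonincreasing loss reaches a global minimum. The same proof applies to any continuous loss that is uniformly close to $F$ on the ball, such as a pseudo-Huber loss with a small parameter. A balancing penalty $\lambda\|X^\top X-Y^\top Y\|$ does not remove the local minimum either, since every matrix has a balanced factorization.

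### 4.3 The symmetric objective

The trap in (6) is negative semidefinite, so the symmetric setting needs other examples.

*Proof of Theorem 2, part 2.* We give three examples that satisfy the hypotheses of Lemma 10. Let $\Pi=I_3-\frac13\mathbf 1\mathbf 1^\top$.

*Example A: $r=k=2$ and $n=6$.* Let
$$Q=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad M=\begin{pmatrix}\sqrt3\,\Pi&Q\\-Q&\sqrt3\,\Pi\end{pmatrix},\qquad Z=\begin{pmatrix}\sqrt3\,\Pi&-Q\\Q&\sqrt3\,\Pi\end{pmatrix}.$$
From $Q^\top=-Q$, $Q\mathbf 1=0$ and $Q^2=-3\Pi$, we get $M^2=2\sqrt3M$, $Z^2=2\sqrt3Z$ and $MZ=0$. Both matrices have trace $4\sqrt3$, so both are positive semidefinite of rank two. Set
$$S=-M+\tfrac13\left(\mathbf 1\mathbf 1^\top\oplus\mathbf 1\mathbf 1^\top\right).$$
Then $SZ=0$, and the off-diagonal blocks of $S$ are those of $\operatorname{sign}(Z-M)$. The entries of its diagonal blocks are $\frac13-\frac2{\sqrt3}$ and $\frac13+\frac1{\sqrt3}$, both of modulus less than one. So $S$ is a strict certificate.

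A symmetric $H$ supported on $\Omega$ has zero diagonal blocks and an upper right block $W$ with zero diagonal. The kernel of $Z$ contains $(\mathbf 1,0)$, $(0,\mathbf 1)$ and $(\sqrt3x,-Qx)$ for every $x\perp\mathbf 1$. If $H\in T_Z$, pairing these vectors gives
$$\mathbf 1^\top W\mathbf 1=\mathbf 1^\top WQx=x^\top W\mathbf 1=x^\top WQx=0\qquad\text{for all }x\perp\mathbf 1 .$$
The first three conditions say that $W$ has zero row and column sums. With the zero diagonal, this forces $W=tQ$. The last condition gives $t=0$. Thus (3) holds vacuously.

*Example B: $r=k=3$ and $n=6$.* In Lemma 11, take
$$N=-\begin{pmatrix}I&I\\I&0\end{pmatrix},\qquad K=\begin{pmatrix}I\\ \frac67\Pi\end{pmatrix},\qquad C=-\tfrac74I+\tfrac34\mathbf 1\mathbf 1^\top .$$
Then $B=-I-\frac{12}7\Pi\prec0$, and $N$ has exactly three negative eigenvalues. So $M$ and $Z$ are positive semidefinite of rank three. The matrix
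$$S=KCK^\top=\begin{pmatrix}C&-\frac32\Pi\\-\frac32\Pi&-\frac97\Pi\end{pmatrix}$$
equals $-1$ on $\Omega$, and its other entries have modulus at most $6/7$.

A symmetric $H$ supported on $\Omega$ has the form $\left(\begin{smallmatrix}D'&D\\D&0\end{smallmatrix}\right)$ with $D,D'$ diagonal. It is tangent exactly when $D'+\frac67(D\Pi+\Pi D)=0$. The off-diagonal entries give $D_{ii}+D_{jj}=0$ for all $i\ne j$. Hence $D=0$, and then $D'=0$. Again (3) holds vacuously.

*Example C: $r=4$, $k\ge4$ and $n=k+4$.* In Lemma 11, take $N=(-I_4)\oplus\frac1{4k}I_k$ and $C=\operatorname{diag}(-1,-1,1,1)$. Let $K$ have rows
$$\tfrac1{\sqrt8}\big(3p(i\pi/4),\ p(3i\pi/4)\big)\quad(0\le i<4),\qquad\big(0,\,0,\ p(j\pi/k)\big)\quad(0\le j<k).$$
Since $\sum_{i=0}^3p(i\pi/4)^\top p(3i\pi/4)=0$, we get $B=-\operatorname{diag}(\frac94,\frac94,\frac18,\frac18)$. The matrix $N$ has exactly four negative eigenvalues, so $Z$ is positive semidefinite of rank $k$.

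The diagonal of $S=KCK^\top$ is that of $\operatorname{sign}N$. Its off-diagonal entries have modulus at most $\frac5{4\sqrt2}$ in the first block, $\cos(\pi/k)$ in the second block and $\frac1{\sqrt8}$ between the blocks. So $S$ is strict, and (3) holds because $N$ is diagonal.

After padding, Example A covers $r=k=2$ for $n\ge6$, and Example B covers $3\le r=k\le n-3$. Example C gives a rank-four target with a trap whenever $4\le k\le n-4$. Lemma 9 completes the proof. ∎

## 5 Related work

The closest work concerns $r=k=1$. Josz et al. (2018) ruled out spurious strict local minima of the symmetric objective. Guan and So (2024) and Josz and Lai (2024) ruled out spurious second-order stationary points. Josz and Lai (2022) characterized the rectangular case, and Fattahi and Sojoudi (2020) treated nonnegative rank-one problems with missing and corrupted entries. For general rank, Josz and Li (2023) showed that $f$ has no spurious setwise local minima if and only if it has no spurious local minima. Theorem 1 determines when this condition holds generically.

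Other work studies local convergence near the solution (Charisopoulos et al., 2021) or computational hardness (Gillis and Vavasis, 2018). The hardness results concern targets that cannot be fit exactly, so they do not apply here.

For smooth, strongly convex losses on positive semidefinite matrices, over-parameterization by a factor depending only on the condition number of the loss removes spurious local minima (Zhang, 2022). Our examples show that no factor independent of the matrix size suffices for the $\ell_1$ loss. The form of our theorems, with almost every instance on one side and an open set on the other, parallels the thresholds for factored semidefinite programs (Boumal et al., 2016; Waldspurger and Waters, 2020).

Several of our tools have precedents. Laurent and von Brecht (2018) moved among equivalent local minima to analyze linear networks, and gave a counterexample for a nonsmooth loss. Strict dual certificates combined with a condition on tangent directions are standard in sparse plus low-rank decomposition (Chandrasekaran et al., 2011). Certificates with unit diagonal appear in factor analysis (Saunderson et al., 2012). The case $k=m-1$ is the $\ell_1$ hyperplane fitting problem, whose global solutions were described by Brooks and Dulá (2013).

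## 6 Conclusion and Discussion

We determined all sizes, ranks and inner dimensions for which rectangular $\ell_1$ factorization is generically free of spurious local minima. Rank one is special because the residual can be averaged without increasing the loss. At higher rank, a sparse residual can create a trap. For almost every target, a spurious local minimum must use all $k$ columns of the factors.

Two limitations remain. First, the symmetric threshold $n-2$ is sharp over all ranks, and Theorem 2 is a full classification for $r=k$ and $n\ge6$, but it does not decide every triple $(n,r,k)$. In particular, we do not know the largest bad inner dimension for symmetric targets of rank two or three. Second, our result for random targets needs $k$ close to $n$. It remains open whether Gaussian targets typically have spurious local minima when $r$ and $k$ are fixed and the dimensions grow.

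## Appendix A. Proof of Theorem 2, part 1

Proposition 4 covers $r=1$. Let $k\ge n-2$ and let $M$ be regular. Suppose $X$ is a spurious local minimum, with $Z=XX^\top$ and symmetric certificate $S$. By Proposition 8, $X$ has rank $k$. By (1), $S\ne0$, so $\ker Z$ has dimension $c=n-k\in\{1,2\}$.

Let the columns of $K$ be a basis of $\ker Z$, and let $v_i^\top$ be the rows of $K$. Write $S=KCK^\top$ with $C$ symmetric, and put
$$B=K^\top NK=-K^\top MK\preceq0 .$$
Then $\operatorname{tr}(BC)=F(Z)>0$. Let $J$ be the set of indices of nonzero rows of $N$.

The residual $N$ is not negative semidefinite. Otherwise $M\succeq Z$, and $\operatorname{rank}M\le k$ would give $\ker M=\ker Z$. Then $SM=0$, contradicting (1).

We claim that $C\prec0$ or that the principal submatrix $S_{JJ}$ has rank one. This is clear if $C$ has rank one. Otherwise $c=2$, $C$ is invertible, and
$$2\det(BC)=\big(\operatorname{tr}NS\big)^2-\operatorname{tr}(NSNS)=\sum_{(i,j),(l,p)\in\Omega}N_{ij}N_{lp}\,(S_{ij}S_{lp}-S_{ip}S_{lj}).$$
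Every term is nonnegative, because $S=\operatorname{sign}N$ on $\Omega$ and all entries of $S$ have modulus at most one.

If $\det(BC)>0$, then $B\prec0$ and $C$ is definite. Since $\operatorname{tr}(BC)>0$, we get $C\prec0$.

If $\det(BC)=0$, then every term vanishes, and the factor in parentheses equals $\det C\,\det(v_i,v_l)\det(v_j,v_p)$. The vectors $v_i$ with $i\in J$ are nonzero. Taking $(l,p)=(j,i)$ shows that $v_i$ and $v_j$ are parallel for $(i,j)\in\Omega$. The remaining terms then show that all $v_i$ with $i\in J$ are parallel. This proves the claim.

**Case 1: $C\prec0$.** The diagonal entries of $S$, and hence of $N$, are nonpositive. Since $N$ is not negative semidefinite, there is $(i,j)\in\Omega$ with $i\ne j$. Change signs so that $N_{ij}<0$.

In the inner product defined by $-C$, the vectors $v_i$ and $v_j$ have norm at most one and inner product one. So $v_i=v_j$, and $e_i-e_j\in\operatorname{range}X$. After multiplying $X$ on the right by an orthogonal matrix, its first column is $\beta(e_i-e_j)$ with $\beta\ne0$.

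Replace this column by $\beta((1-t)e_i-e_j)$, for small $t>0$. The entry $N_{ii}$ decreases by $\beta^2(2t-t^2)$, and the entries $N_{ij}$ and $N_{ji}$ each increase by $\beta^2t$. The loss changes by $-\beta^2t^2$, a contradiction.

**Case 2: $S_{JJ}$ has rank one.** Then $S_{JJ}=\pm ss^\top$ with $|s_i|\le1$. Each row of $S_{JJ}$ contains an entry of modulus one, so all $|s_i|=1$. Change signs so that $s=\mathbf 1$. This preserves regularity.

Let $\mathcal R$ be the space of vectors in $\operatorname{range}X$ that are supported on $J$. Its orthogonal complement $\mathcal R^\perp$ in $\mathbb R^J$ consists of the restrictions to $J$ of vectors in $\ker Z$. Since $B\preceq0$, the quadratic form of $N$ is nonpositive on $\mathcal R^\perp$. As $N$ is not negative semidefinite, $\mathcal R\ne0$. After an orthogonal change of columns, $X=[X_0,W]$, where the columns of $W$ are a basis of $\mathcal R$.

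The columns of $S$ lie in $\ker Z$, so $\mathbf 1\in\mathcal R^\perp$. Hence $W^\top\mathbf 1=0$ and $\mathbf 1^\top N\mathbf 1\le0$. This forces $S_{JJ}=-\mathbf 1\mathbf 1^\top$, so $N\le0$ entrywise. The vector $g=-N\mathbf 1$ is positive on $J$ and zero elsewhere. It is a column of $NS=-MS$, so it lies in $\operatorname{range}M$. Thus $-gg^\top\in T_M$.

By regularity, some $H\in T_Z$ equals $-gg^\top$ outside $\Omega$. This $H$ is supported on $J\times J$ and is strictly negative on $(J\times J)\setminus\Omega$. Being tangent, it vanishes as a bilinear form on $\mathcal R^\perp$. Therefore $H=WE^\top+EW^\top$ for some $E$ whose nonzero rows lie in $J$.

Replacing $W$ by $W+tE$ gives the residual $N+tH+t^2EE^\top$. For small $t>0$, this is strictly negative on $J\times J$ and zero elsewhere. The same holds for every $W'$ close enough to $W+tE$ whose nonzero rows lie in $J$. For such $W'$,
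$$h([X_0,W'])=-\mathbf 1^\top\big(N+W'W'^\top-WW^\top\big)\mathbf 1=h(X)-\|W'^\top\mathbf 1\|_2^2 .$$
We can choose such a $W'$ arbitrarily close to $W$ with $W'^\top\mathbf 1\ne0$. This contradicts local minimality. ∎

## Appendix B. Proof of Corollary 12

**Part 1.** We first show that splitting a row preserves a rectangular trap $Z$ of rank $k$. Replace row $i$ of both $M$ and $Z$ by $s$ copies of that row divided by $s$. This preserves $F(Z)$ and $\|M\|_1$.

Let $Z'$ be a feasible matrix near the split version of $Z$, with no larger loss. Adding its $s$ rows back together increases neither the rank nor the loss, so the result must be $Z$. Since $\operatorname{rank}Z=k$, the matrices $Z'$ and $Z$ have the same row space.

Write the $s$ rows as $z_l/s$. Substituting $z_l$ for row $i$ of $Z$ gives a nearby feasible matrix. Hence $\|z_l-M_{i:}\|_1>\|Z_{i:}-M_{i:}\|_1$ unless $z_l=Z_{i:}$. Averaging over $l$ shows that $z_l=Z_{i:}$ for every $l$. So the split matrix is a trap. The same argument applies to columns.

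Now start from (6). Split each row into $\lfloor m/q\rfloor$ or $\lceil m/q\rceil$ copies to obtain $m$ rows, and split the columns similarly. The new target is $(A_1U)(A_2U)^\top$, where $U=\sqrt{2/q}\,K$ has orthonormal columns and $A_1,A_2$ are the splitting matrices.

The multiplicities on each side differ by a factor of at most two. So $A_1$ and $A_2$ have condition number at most $\sqrt2$, and the singular values of the target have ratio at most $2$. If $s_{\min}$ and $s_{\max}$ are the extreme row multiplicities, each row leverage score is at most
$$\frac2q\cdot\frac{s_{\max}}{s_{\min}^2}\le\frac{4}{q\,s_{\min}}\le\frac8m .$$
The bound for columns is the same with $n$ in place of $m$.

**Part 2.** Let $u_i^\top$ be the rows of $U$. On positive definite $r\times r$ matrices, consider the concave functions
$$\phi_n(A)=\frac2n\sum_{i=1}^n\sqrt{u_i^\top Au_i}-\operatorname{tr}A .$$
By the law of large numbers and concavity, they converge almost surely, uniformly on compact sets, to $\phi(A)=2\,\mathbb E\sqrt{u^\top Au}-\operatorname{tr}A$. The limit is strictly concave and has a critical point at $(\mathbb E\|u\|_2/r)^2I$. With probability tending to one, $\phi_n$ therefore has a positive definite critical point.

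Multiplying this point by $n^2$ gives $A\succ0$ such that
$$\sum_i\frac{u_iu_i^\top}{d_i}=I,\qquad d_i=\sqrt{u_i^\top Au_i}.$$
In Lemma 11, take $N=-\operatorname{diag}(d)$, $K=\operatorname{diag}(d)^{-1}U$ and $C=-A$. Then $B=-I$, the target is $UU^\top$, and $S_{ij}=-u_i^\top Au_j/(d_id_j)$. Since $r\ge2$, almost surely no two rows of $U$ are parallel, so $S$ is strict. Lemma 10 gives a trap of rank $n-r$, and each of its factorizations is a spurious local minimum. ∎
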